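# Accuracy and Provable Efficiency for Dynamic MRFs with Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fast-PD algorithm of Komodakis, Tziritas and Paragios minimizes an MRF energy within a factor $2d_{\max}/d_{\min}$. It is fast in practice on MRFs that vary over time, but no sublinear bound on its time per change is known. We prove such a bound for a new randomized algorithm, on arbitrary graphs and with possibly non-metric potentials. Normalize $d_{\min}=1$. Suppose that there are $k$ labels, that the singleton potentials and edge weights are nonnegative integers, and that $W$ bounds their total together with the numbers of nodes and labels. For any fixed $\varepsilon,\delta>0$, we maintain an implicit labeling that is within a factor $(2-\frac{3}{4k}+\varepsilon)d_{\max}$ of optimal with high probability. The expected amortized time per unit change is $O(k^{O(1)}W^\delta)$, provided that the changes do not depend on the algorithm's coins. For every fixed number of labels, the factor can thus be made strictly smaller than that of Fast-PD.

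## I. Introduction

Many labeling tasks in computer vision are posed as the minimization of a Markov Random Field (MRF) energy. Given a graph $(\mathcal V,\mathcal E)$ and a set $\mathcal L$ of $k\ge2$ labels, one seeks a labeling $\mathbf x$ that minimizes
$$E(\mathbf x)=\sum_{p\in\mathcal V}\mathfrak c_p(x_p)+\sum_{pq\in\mathcal E}w_{pq}\,d_{pq}(x_p,x_q).\tag{1}$$
We absorb $d_{\min}$ into the weights and assume only that
$$d_{pq}(a,a)=0,\qquad 1\le d_{pq}(a,b)\le d_{\max}\quad(a\ne b).\tag{2}$$

The main theorem of [1] (Theorem 4 there) says that Fast-PD returns a $2d_{\max}$-approximation. For a dynamic MRF, Fast-PD restarts from the previous primal and dual solutions. The benefit is supported by experiments and by an approximate bound on the number of augmenting paths. This leaves two questions:

- Can the guarantee be maintained in time nearly proportional to the amount of change, however large the MRF is?
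- Must the approximation factor get worse in exchange?

A *unit change* adds $\pm1$ to one value $\mathfrak c_p(a)$ or to one weight $w_{pq}$. Absent edges have weight zero, so the graph may change too.

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$. Consider an MRF satisfying (2), on a fixed node set, whose singleton potentials and weights are nonnegative integers with*
$$|\mathcal V|+k+\sum_{p,a}\mathfrak c_p(a)+\sum_{pq}w_{pq}\le W$$
*at all times. Let it undergo $U$ unit changes, revealed one at a time and chosen independently of the algorithm's coins. A randomized algorithm maintains a labeling $\mathbf x$ with the following properties.*

1. *At each time, with probability at least $1-W^{-10}$,*
$$E(\mathbf x)\le\Big(2-\frac3{4k}+\varepsilon\Big)d_{\max}\cdot\min E .$$
2. *The expected total time, including initialization, is at most $C(\varepsilon,\delta)\,k^{O(1)}(W+U)W^\delta$.*
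3. *Any label $x_p$ can be read in time $O(k+\log W)$.*

**Efficiency for dynamic MRFs.** If $W$ is polynomial in $n=|\mathcal V|$, the amortized time after initialization is $O(k^{O(1)}n^{\delta})$ for any fixed $\delta>0$. The functions $d_{pq}$ may also change, within (2), at no cost. The labeling has to be implicit: on a path with two labels and a single nonzero singleton value, two unit changes can force every label to flip.

**Accuracy of solutions.** For fixed $k$, the choice $\varepsilon=1/(4k)$ gives the factor $(2-\frac1{2k})d_{\max}$. For unbounded $k$ and fixed $\varepsilon$, we get $(2+\varepsilon)d_{\max}$ with polynomial dependence on $k$.

**Limitations.** A change of magnitude $\Delta$ counts as $\Delta$ unit changes. The constant $C(\varepsilon,\delta)$ is enormous, so we make no claim of practical speed. Unlike Fast-PD, the algorithm returns no dual certificate.

Section II reviews earlier work. Section III shows how to round a fractional cover of the nodes. Sections IV and V construct such a cover in time nearly proportional to its cost. Section VI proves Theorem 1, and Section VII concludes. The graph compression used along the way is established in Appendices A and B.

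## II. Related work

The factor $2d_{\max}$ goes back to $\alpha$-expansion for metrics [2], and also follows from the LP rounding of Kleinberg and Tardos [3]. Better static factors are known for special potentials [4] and for very few labels [5]. For the Potts model, where $d_{\max}=1$, beating $2-2/k$ is Unique-Games-hard [3], [6].

Reusing flows across MRFs [7], [1] comes without a sublinear time bound. The dynamic inference method of [8] is based on sampling and needs a weak-dependence condition.

The case of two labels contains the minimum $s$–$t$ cut problem. The published fully dynamic algorithms with sublinear time that we know for general graphs have ratio $n^{o(1)}$ [9] or polylogarithmic ratio [10], [11], or they handle only cuts of size $(\log n)^{o(1)}$ [12]. Ratio $1+\varepsilon$ is known for planar graphs [13]. None of these suffices here, so we prove the cut result that we need.

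We borrow the following ideas:

- fractional covering by multiplicative weights [14];
- distorting coordinates before rounding [15], [16];
- recomputing only after the optimum may have drifted [17];
- portals in metrics of slow growth [18], and averaging ball growth over scales [19];
- adjusting edge lengths to turn low stretch into low congestion [20], [21];
- tabulating all cuts between a few terminals [22];
- pruning [23] and chains of vertex sparsifiers [10].

We also use dynamic spanning forests with polylogarithmic amortized time [24] and static minimum cuts in almost linear time [25].

## III. From fractional covers to labelings

Let $P$ be the energy (1) with every $d_{pq}(a,b)$, $a\neq b$, replaced by 1, and let $P^*=\min P$. Since $P\le E\le d_{\max}P$, it suffices to approximate $P^*$. A unit change alters $P(\mathbf x)$ by at most 1, for every $\mathbf x$.

A *fractional cover* gives each node a vector $y_p\in[0,1]^{\mathcal L}$ with $\sum_a y_p(a)\ge1$. Its cost is
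$$Q(\mathbf y)=\sum_{p,a}\mathfrak c_p(a)y_p(a)+\frac12\sum_{pq}w_{pq}\|y_p-y_q\|_1 .$$
We round as in [3], after a small distortion whose gain pays for later errors.

**Lemma 1.** *A fractional cover can be rounded to a labeling with $\mathbb E\,P(\mathbf x)\le(2-\frac3{4k})Q(\mathbf y)$.*

*Proof.* Let $\phi(t)=t+t^2/2$. Repeatedly draw a uniform label $a$ and a uniform $\theta\in(0,3/2]$, and give label $a$ to every unlabeled node with $\phi(y_p(a))\ge\theta$.

For a vector $y$ with coordinate sum at least 1, we have $Z=\sum_a\phi(y(a))\ge1+\frac1{2k}$. The vector receives label $a$ with probability $\phi(y(a))/Z\le\frac32y(a)$.

Raise one coordinate, of value $t$, so that its $\phi$-value grows by $\Delta$. The old and new vectors get different labels with probability $\frac{\Delta}{Z+\Delta}\cdot\frac{Z-\phi(t)}Z$. The disagreement rate per unit increase of $t$ is therefore at most
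$$\frac{(1+t)(Z-t)}{Z^2}\le\frac{(1+Z)^2}{4Z^2}\le\beta:=\Big(1-\frac1{4k+2}\Big)^2 .$$
Raise $y_p$ and $y_q$ to their coordinatewise maximum, one coordinate at a time. The triangle inequality gives $\Pr[x_p\ne x_q]\le\beta\|y_p-y_q\|_1$. Finally, $\frac32\le2\beta\le2-\frac3{4k}$ for $k\ge2$. □

## IV. Fast construction of a cover

### A. Compressing the graphs

Let $G$ be a multigraph with a set $T$ of terminals. For $A\subseteq T$, let $\mathrm{mc}_G(A)$ be the least number of edges separating $A$ from $T\setminus A$. Identifying non-terminal vertices, and dropping the resulting loops, can only increase this number.

**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1)$. Let $G$ start without edges and always have at most $N$ vertices and $N$ edges. Let $T\ne\emptyset$ be a fixed set of terminals, each of degree at most 1. Under $U$ edge insertions and deletions, chosen independently of the coins, one can maintain a graph $G'$ obtained from $G$ by identifying non-terminal vertices. The expected total time is $O((N+U)N^\delta)$. At each time and for each fixed $A\subseteq T$,*
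$$\mathbb E\,|E(G')|=O(|T|N^\delta),\qquad \mathbb E\,\mathrm{mc}_{G'}(A)\le(1+\varepsilon)\,\mathrm{mc}_G(A).$$

The proof is in Appendices A and B.

Assume $\varepsilon\le1/10$, and put $\eta=\varepsilon/k$ and $\sigma=\lceil6/\eta\rceil$. For each label $a$, let $G_a$ be the multigraph on $\mathcal V\cup\{\mathfrak t\}$ with $\sigma w_{pq}$ copies of $pq$ and $2\sigma\mathfrak c_p(a)$ copies of $p\mathfrak t$. For $S\subseteq\mathcal V$, let $\mathrm{cut}_a(S)$ count the edges of $G_a$ that leave $S$. Then
$$\sum_a\mathrm{cut}_a(\{p:x_p=a\})=2\sigma P(\mathbf x).\tag{3}$$

### B. Representing large sets

We keep a spanning forest of the edges of positive weight, using the deterministic structure of [24]. Its Euler tours are stored in balanced trees, together with node counts and the $k$ sums of singleton potentials.

A component is *trivial* if some label has total cost zero on it, and it then receives that label. Each of the $r$ other components costs at least 1 under any labeling, so $r\le P^*$. We keep a list of these components and call their nodes *active*.

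Concatenating their tours, with one designated occurrence of each node, orders the active nodes. Removing $j$ edges splits this order into at most $2j+r$ intervals, each lying in one piece of the remaining forest. Sets, weights and labelings will all be stored as lists of intervals.

### C. The routine COVER

Given a budget $B$, the routine COVER$(B)$ returns a labeling or fails. If $r=0$, it returns the labeling of energy zero. If $r>B$, it fails. Otherwise it sets
$$M=\Big\lceil\frac{1+\varepsilon}{1-\varepsilon}\,2\sigma B\Big\rceil,\qquad\tau=0,$$
and repeats the following steps until $\tau\ge\varepsilon^{-2}\ln W$.

1. Let $\pi$ be the distribution on active nodes with $\pi(p)\propto(1-\varepsilon)^{n_p}$, where $n_p$ counts the recorded sets that contain $p$. For $j=1,\dots,M$, put a *point* at the first node where the cumulative sum of $\pi$ reaches $j/M$. Let $\nu(S)$ count the points in $S$.
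2. In each $G_a$, attach one terminal to the node of each point, for the duration of this iteration. Another $M$ terminals are permanently attached to $\mathfrak t$.
3. For each $a$, read $O(\log W)$ independent compressions from Theorem 2, run with accuracy $\varepsilon/2$. In each one, join a source to the first $M$ terminals and a sink to the other $M$ by unit edges, and compute a minimum cut.
4. If no cut has value at most $(1-\eta)M$, fail. Otherwise choose such a cut, for a label $a$, and delete its edges from the uncompressed graph. Let $S$ be the set of nodes still reachable from the source. Restore the edges, record $(a,S)$, and add $\pi(S)$ to $\tau$.

At the end, let $y_p(a)$ be the number of records $(a,S)$ with $p\in S$, divided by $(1-\varepsilon)^2\tau$ and truncated at 1. Apply Lemma 1 to the active nodes, repeatedly, until
$$P(\mathbf x)\le(1+\varepsilon)\Big(2-\frac3{4k}\Big)\frac{M}{2\sigma(1-\varepsilon)^2}.\tag{4}$$

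The compressions persist from one run to the next. Each budget and each iteration number has its own independent copies.

## V. Efficiency for a single MRF

**Lemma 2.** *Suppose that COVER$(B)$ is run at predetermined times.*

1. *Any labeling it returns has $P(\mathbf x)\le(2-\frac3{4k}+O(\varepsilon))B$.*
2. *If $P^*\le B$ at the time of a run, that run fails with probability at most $W^{-10}$.*
3. *Apart from initialization and from processing the changes of the MRF, a run takes expected amortized time $O(k^{O(1)}(B+1)W^{2\delta})$.*

*Proof.* Consider a record $(a,S)$. Its cut has value below $M$, so $\mathfrak t$ is not reachable from the source, and $S$ consists of active nodes. The cut contains every edge of $G_a$ that leaves $S$. It also contains an edge on the path from the source to each point outside $S$. Hence
$$\mathrm{cut}_a(S)\le\nu(S)-\eta M .$$
In particular, at most $M/\sigma$ edges of the MRF leave $S$. Since $r\le M/\sigma$, the set $S$ is a union of at most $3M/\sigma\le\eta M/2$ intervals. An interval $I$ holds at most $M\pi(I)+1$ points, so
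$$0\le\mathrm{cut}_a(S)\le M(\pi(S)-\eta/2).\tag{5}$$
Each iteration thus adds at least $\eta/2$ to $\tau$, and there are $O(k\varepsilon^{-3}\log W)$ iterations.

*Quality.* An iteration multiplies $\sum_p(1-\varepsilon)^{n_p}$ by $1-\varepsilon\pi(S)$. At the end, therefore, $(1-\varepsilon)^{n_p}\le We^{-\varepsilon\tau}$ for every active $p$. This gives $n_p\ge(1-\varepsilon)^2\tau$, so $\mathbf y$ is a fractional cover. Summing (5) gives $Q(\mathbf y)\le M/(2\sigma(1-\varepsilon)^2)$. By Markov's inequality, (4) is reached after $O(1/\varepsilon)$ expected attempts. Claim 1 follows from (4).

*Success.* Fix an iteration number $i$, and condition on the coins of all copies with smaller iteration numbers. This fixes the entire input, over all runs, of the copies numbered $i$.

Let $S_a^*$ be the label classes of an optimal labeling. If $P^*\le B$, then (3) gives
$$\sum_a\big(\nu(S_a^*)-(1+\varepsilon)\mathrm{cut}_a(S_a^*)\big)\ge\varepsilon M,$$
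so the term of some label $a$ is at least $\eta M$. Let $A$ be the set of terminals whose points lie in $S^*_a$. Compression never decreases $\mathrm{mc}(A)$. Markov's inequality, applied to the increase, shows that each copy has $\mathrm{mc}(A)\le(1+\varepsilon)\mathrm{cut}_a(S_a^*)$ with probability at least $1/2$. Such a copy has a source–sink cut of value at most
$$M-\nu(S_a^*)+(1+\varepsilon)\mathrm{cut}_a(S_a^*)\le(1-\eta)M.$$
Independent repetition and a union bound over $i$ prove claim 2.

*Time.* Theorem 2 is used with $N=O(kW)$ and $2M=O(kB)$ terminals. In one run, each copy receives $O(M)$ updates and requires one minimum cut, on $O(MN^\delta)$ expected edges.

To find $S$, we delete the cut edges in a separate dynamic connectivity structure for $G_a$. We then test one node in each of the $O(M)$ intervals that those edges determine. Both $\pi$ and $\mathbf y$ are constant on the $O(Mk\log W)$ intervals produced by all iterations, so step 1 and the rounding operate on intervals.

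Finally, $P(\mathbf x)$ is evaluated from interval sums and from the edges of the chosen cuts. These include every edge whose ends get different labels. □

## VI. Dynamic MRFs

*Proof of Theorem 1.* Use the budget $0$ and all budgets $(1+\varepsilon)^j\le4W$ with $j\ge0$. For each budget $B$, run COVER$(B)$ initially and then after every $\lfloor\varepsilon B\rfloor+1$ changes.

Each budget has its own data structures and applies the pending changes just before a run. Its last labeling therefore remains readable between runs: one finds the tree and the rank of a node, and searches the interval list. We answer queries from the smallest budget whose last run succeeded.

If $P^*=0$, budget 0 gives an optimal labeling. Otherwise, let $B$ be the smallest budget with $(1-\varepsilon)B\ge P^*$. At its last run the optimum was at most $P^*+\varepsilon B\le B$, so that run succeeded with probability at least $1-W^{-10}$.

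In that event, the budget $B'$ in use satisfies $B'\le B\le\frac{1+\varepsilon}{1-\varepsilon}P^*$. At most $\varepsilon B'$ changes have occurred since its last run. By Lemma 2, its labeling now has
$$P(\mathbf x)\le\Big(2-\frac3{4k}+O(\varepsilon)\Big)P^* .$$

A unit change causes $O(\sigma)$ edge updates in each of $k^{O(1)}\log^{O(1)}W$ structures. Each run after the first is charged to the $\lfloor\varepsilon B\rfloor+1$ changes before it. Theorem 2 and Lemma 2 then give the time bound. Rescaling $\varepsilon$ and $\delta$ by constants, and using $P\le E\le d_{\max}P$, completes the proof. □

## VII. Conclusions

For integer costs and a fixed number of labels, a factor below that of Fast-PD can be maintained on any graph in expected amortized time $O(W^\delta)$ per unit change. A new solution is found in time nearly proportional to its energy, and it stays good for a number of changes proportional to that energy. The method does not cover adaptive sequences of changes, or large changes at the price of small ones. Practical constants would need further ideas.

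## References

[1] N. Komodakis, G. Tziritas, N. Paragios. Performance vs computational efficiency for optimizing single and dynamic MRFs. *CVIU*, 2008.

[2] Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 2001.

[3] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.

[4] C. Chekuri, S. Khanna, J. Naor, L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Math.*, 2005.

[5] C. T. Li, V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

[6] R. Manokaran, J. Naor, P. Raghavendra, R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension and metric labeling. *STOC*, 2008.

[7] P. Kohli, P. Torr. Efficiently solving dynamic Markov random fields using graph cuts. *ICCV*, 2005.

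[8] W. Feng, K. He, X. Sun, Y. Yin. Dynamic inference in probabilistic graphical models. arXiv:1904.11807.

[9] G. Goranci, H. Räcke, T. Saranurak, Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. *SODA*, 2021.

[10] L. Chen, G. Goranci, M. Henzinger, R. Peng, T. Saranurak. Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. *FOCS*, 2020.

[11] G. Goranci, M. Henzinger, P. Kiss, A. Momeni, G. Zöcklein. Dynamic hierarchical $j$-tree decomposition and its applications. arXiv:2601.09139.

[12] W. Jin, X. Sun. Fully dynamic s-t edge connectivity in subpolynomial time. arXiv:2004.07650.

[13] A. Filtser, G. Goranci, A. Momeni, N. Patel, M. Probst Gutenberg. Fully dynamic all-pairs min cuts on planar graphs via planar pattern emulators. arXiv:2610.38730.

[14] S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 1995.

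[15] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

[16] J. Brakensiek, N. Huang, A. Potechin, U. Zwick. Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes. arXiv:2603.28700.

[17] M. Gupta, R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. *FOCS*, 2013.

[18] K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. *STOC*, 2004.

[19] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.

[20] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[21] A. Mądry. Fast approximation algorithms for cut-based problems in undirected graphs. *FOCS*, 2010.

[22] T. Hagerup, J. Katajainen, N. Nishimura, P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *JCSS*, 1998.

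[23] T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.

[24] J. Holm, K. de Lichtenberg, M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *JACM*, 2001.

[25] L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[26] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.

[27] M. Mendel, C. Schwob. Fast C-K-R partitions of sparse graphs. *Chicago J. Theoret. Comput. Sci.*, 2009.

[28] B. Haeupler, Y. Long, T. Saranurak. Dynamic deterministic constant-approximate distance oracles with $n^\epsilon$ worst-case update time. *FOCS*, 2024.

## Appendix A: Dividing a graph into regions with few portals

Fix $\gamma>0$ and a power of two $\zeta\le1/4$. Let $K=2^J$ be the least power of two with $K\ge N^\gamma$, and put $\lambda=K^{-5}$ and $L=\lceil1/\gamma\rceil$. Hidden constants may depend on $\gamma$ and $\zeta$, except in $O(\zeta)$ and in the exponent of $K^{O(1)}$. We may assume that $N$ is large, since otherwise $G'=G$ proves Theorem 2.

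Let $H$ be a multigraph with $m\le N$ edges and at most $N$ vertices, none of them isolated. An *end* is an edge together with one of its endpoints. Given a partition of the vertices into *regions*, a *wall* is an edge between two regions. Distances, diameters and closed balls $\mathcal B(v,s)$ refer to edge lengths in the whole of $H$.

We use four published facts. Lengths are polynomially bounded positive integers.

- **(F1)** [26] The sizes of all balls with power-of-two radii can be estimated within a factor 2, with high probability, in time $\tilde O(m)$.
- **(F2)** [19], [27] The Călinescu–Karloff–Rabani partition into sets of diameter at most $s$ can be sampled in expected time $\tilde O(m)$. It separates $u$ and $v$ with probability
$$O\Big(\frac{\mathrm{dist}(u,v)}s\Big(1+\log\frac{|\mathcal B(u,s)|}{|\mathcal B(u,s/8)|}\Big)\Big).$$
- **(F3)** [28] A deterministic structure handles edge updates and distance queries in time $O(K)$ each. It overestimates distances by at most a constant factor $\alpha=\alpha(\gamma)$. It can report a path no longer than its estimate in time $O(K)$ per edge.
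- **(F4)** [23] In a bounded-degree graph with constant edge expansion that undergoes edge deletions, one can maintain a growing set of *discarded* vertices so that the rest keeps constant edge expansion. After $j$ deletions, $O(j)$ vertices have been discarded, in total time $\tilde O(j)$. (Once a small constant fraction of the edges is deleted, we discard everything.)

**Lemma A.1.** *For every $\theta>0$ there is a constant $D=D(\theta,\gamma)$ with the following property. Given positive integer lengths with $\sum_e\ell_e\le2m$, one can find, in expected time $O(mK^{O(1)})$:*

- *regions of diameter at most $2K^4$, with $O(m/K)$ walls;*
- *a partition of the wall ends in each region into fewer than $D$ groups;*
- *for each group $g$, a power of two $r_g\in[1,2K^4]$ bounding its diameter, such that $\sum_g|g|\,r_g\le\theta m$.*

*Proof.* If $j$ is uniform on $J$ consecutive integers, telescoping gives, for every vertex $v$ and integer $i\ge1$,
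$$\mathbb E\log_2\frac{|\mathcal B(v,2^{j+i})|}{|\mathcal B(v,2^j)|}\le\frac i\gamma.\tag{6}$$
Draw $\rho=2^j$ and $\rho'=2^{j'}$ independently, with $j$ uniform in $[3J,4J)$ and $j'$ uniform in $[J,2J)$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be large powers of two.

*Primary regions.* Call $v$ *tame* if $|\mathcal B(v,8\rho)|\le\Gamma_1|\mathcal B(v,\rho/2)|$. By (6), this fails with probability $O(1/(\gamma\log\Gamma_1))$. Choose a maximal set of tame *centers* at pairwise distance more than $\rho$.

At most $\Gamma_1$ centers lie within $2\rho$ of any vertex. Indeed, their balls of radius $\rho/2$ are disjoint, and they all lie within $8\rho$ of the center whose ball is smallest.

Draw $s$ uniformly from $[\rho,2\rho]$, and assign each vertex to the first center within distance $s$, if there is one. This defines the *primary* regions, which contain all tame vertices. Given $\rho$, an edge $e$ is a wall of a primary region with probability at most $2\Gamma_1\ell_e/\rho$.

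*Their groups.* Call $v$ *fine* if $|\mathcal B(v,8\rho)|\le\Gamma_3|\mathcal B(v,\rho/\Gamma_2)|$. This fails with probability $O(\log\Gamma_2/(\gamma\log\Gamma_3))$. Choose a maximal set of fine vertices at pairwise distance more than $2\rho/\Gamma_2$, and map each fine vertex to the nearest of them. By the same packing argument, the vertices of one primary region have at most $\Gamma_3$ images.

In each primary region, group the wall ends at fine vertices by their image, with $r_g=4\rho/\Gamma_2$. Put the other wall ends into one group with $r_g=4\rho$.

*Secondary regions.* Sample an independent partition from (F2) with diameter $\rho'$, and restrict it to the unassigned vertices. Each resulting region has one group, with $r_g=\rho'\le\rho/K$. An edge between two secondary regions has an endpoint that is not tame, and it is also separated by this independent partition.

Combining these bounds with (6), the expected contribution of $e$ to $\sum_g|g|r_g$ is at most an absolute constant times
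$$\ell_e\Big(\frac1{\gamma^2\log\Gamma_1}+\frac{\Gamma_1}{\Gamma_2}+\frac{\Gamma_1\log\Gamma_2}{\gamma\log\Gamma_3}+\frac{\Gamma_1}K\Big).$$
Choosing $\Gamma_1,\Gamma_2,\Gamma_3$ in this order makes the contribution at most $\theta\ell_e/20$. Also, $e$ is a wall with probability $O(\ell_e/K)$.

*Implementation.* We test tameness and fineness with (F1), accepting estimated ratios up to four times the threshold. This only multiplies the packing bounds by 16. The separated sets are built greedily with truncated shortest-path searches, in which each distance label decreases $O(K^4)$ times. The balls around the centers have bounded overlap.

The diameter bounds always hold. The other conclusions can be checked, and they hold together with constant probability by Markov's inequality. We repeat with a time limit until they do. □

A *portal system* consists of the following.

- Regions and groups as above. Each of these groups has weight $w_g=1$.
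- In each region, one more *light* group of weight $w_g=\lambda$, containing all ends in the region.
- On the members of each group, an explicit graph of bounded degree and constant edge expansion. Its edges are called *links* and have weight $w_g$.
- For each link, either a simple path of $H$ between the vertices of its two members, or the mark *failed*.

**Lemma A.2.** *In expected time $O(mK^{O(1)})$ one can sample a portal system with $O(m/K)$ walls and at most $D=O(1)$ groups per region, such that:*

1. *for each edge $e$, the links whose paths use $e$ have expected total weight at most $\zeta$;*
2. *the expected number of failed links is $O(\lambda m/K)$.*

*Proof.* We construct $K^8$ systems, one per round, and output a uniformly random one. Let $\mathrm{load}(e)$ be the total weight routed through $e$ so far. Put
$$\Lambda=\frac{\zeta K^8}{2\ln(2m)},\qquad\omega_e=e^{\mathrm{load}(e)/\Lambda},\qquad\Omega=\sum_e\omega_e .$$
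At the start of a round, let $\hat\Omega$ be the least power of two that is at least $\Omega$. Throughout the round, we maintain the lengths $\ell_e=\lceil m\omega_e/\hat\Omega\rceil$ in the structure of (F3).

Apply Lemma A.1 to the lengths at the start of the round, and add the light groups with $r_g=2K^4$. Then
$$\sum_gw_g|g|r_g\le\theta m+4m/K\le2\theta m .$$
Process the links one at a time. If the estimated distance for a link of $g$ is at most $\alpha4^Lr_g$, route it along the reported path and update the lengths. Otherwise mark it failed.

*Claim 1.* Routing a link of $g$ increases $\Omega$ by at most $(2w_g/\Lambda)(\hat\Omega/m)\alpha4^Lr_g$. For a small enough constant $\theta$, a round therefore multiplies $\Omega$ by at most $1+\zeta/(2\Lambda)$. At the end $\Omega\le(2m)^2$, so every load is at most $2\Lambda\ln(2m)=\zeta K^8$.

*Claim 2.* Call a vertex *unstable* in a round if one of its balls, of power-of-two radius between 1 and $4^{L+1}K^4$, loses more than a $1/(3K)$ fraction of its vertices during that round. Lengths only grow while $\hat\Omega$ is fixed, and $\hat\Omega$ takes $O(\log N)$ values. So each vertex is unstable in $O(K\log^3N)$ rounds.

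Suppose that a link of $g$ joins stable vertices $u$ and $v$. Since $K^L\ge N$, some $s\in\{r_g,4r_g,\dots,4^{L-1}r_g\}$ satisfies $|\mathcal B(u,4s)|\le K|\mathcal B(u,s)|$ at the start of the round. At that time, both $\mathcal B(u,2s)$ and $\mathcal B(v,2s)$ contain $\mathcal B(u,s)$ and lie inside $\mathcal B(u,4s)$.

Each of the two balls loses at most a third of the original $\mathcal B(u,s)$, so they still meet at the end of the round. Thus $\mathrm{dist}(u,v)\le4^Lr_g$ throughout the round, and the link does not fail.

The average number of failures per round is therefore $O(mK\log^3N/K^8)=O(\lambda m/K)$. □

## Appendix B: Proof of Theorem 2

We first compress a graph once. It starts as $H$, whose vertices and edges we call *old*, and it then changes. Sample a portal system for $H$.

For each region $R$, form a network $\mathcal N_R$ on $R\cup\Pi_R$, where $\Pi_R$ contains one new vertex, a *portal*, for each group. The network contains the old edges inside $R$, with weight 1. For each member of a group $g$, it also contains a *spoke* of weight $w_g$ from that member's vertex to the portal of $g$. Let $\deg(v)$ count the edges of $\mathcal N_R$ at $v\in R$. Exactly half of them are light spokes.

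For every $A\subseteq\Pi_R$, compute $S_A\subseteq R$ such that $A\cup S_A$ is a minimum cut between $A$ and $\Pi_R\setminus A$. Choose these sets so that $S_{\Pi_R\setminus A}=R\setminus S_A$. They are never recomputed.

Changes are recorded as follows.

- Failed links are deleted at the start. Any other link is deleted when an edge of its path is.
- We apply (F4) to every group. The spoke of a discarded member becomes *broken*, and so does a deleted old edge inside $R$.
- We count the ends of newly inserted edges at vertices of $R$.

Let $u_R$ be the weight of the broken edges of $\mathcal N_R$ plus the number of new ends counted so far.

For each $A$ we maintain a shrinking *core* $C_A$, initially $S_A$. An edge of $\mathcal N_R$ is *live* for this core if it is unbroken and both its endpoints lie in $A\cup C_A$. For $v\in C_A$, let $b(v)$ be the weight of the non-live edges at $v$ plus the number of new ends counted at $v$. For $X\subseteq C_A$, let $\mathrm{in}(X)$ be the weight of the live edges leaving $X$. We extend $b$ and $\deg$ to sets by summation.

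Every edge of $\mathcal N_R$ that leaves $X$ is counted in $b(X)$ or in $\mathrm{in}(X)$. In particular,
$$\lambda\deg(X)/2\le b(X)+\mathrm{in}(X).\tag{7}$$

**Lemma B.1.** *By removing sets $X_1,X_2,\dots$ from a core, one can maintain*
$$b(X)\le(1+4\zeta)\,\mathrm{in}(X)\quad\text{for all }X\subseteq C_A.\tag{8}$$
*With each term evaluated at the time of removal, $\sum_i\big(b(X_i)+\mathrm{in}(X_i)\big)=O(u_R)$. The total time is $O((\deg(R)+u_R)K^{O(1)})$.*

*Proof.* Let $\mu=\zeta\lambda/2$, and let $\xi$ be a power of two equal to a sufficiently small constant times $\mu^2/\log N$. Keep a flow on the live edges, initially zero, with capacities equal to $1+\zeta$ times the weights. All capacities are multiples of $\xi$. Define the *height*
$$h(v)=\frac{b(v)-\text{net outflow at }v}{\deg(v)}\quad(v\in C_A),\qquad h=0\text{ on }A .$$
Each vertex publishes its height, rescanning its edges, whenever the published value is off by more than $\xi$. While the published height drops by more than $4\xi$ along an unsaturated arc, push $\xi$ units along that arc. When no push applies, the true height drops by at most $6\xi$ along every unsaturated arc.

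Suppose that at such a moment $h(v)>\mu$ for some $v$. Grow a set $X$ from $v$ in breadth-first layers along unsaturated arcs. Stop when at most $\mu\deg(X)/8$ such arcs leave $X$.

During the first $\mu/(12\xi)$ layers, all heights reached are at least $\mu/2$, so no portal is reached. Each layer multiplies $\deg(X)$ by at least $1+\mu/8$. By the choice of $\xi$, the search stops within these layers. An unsaturated arc falls short of its capacity by at most 4, so
$$b(X)\ge\tfrac\mu2\deg(X)+(1+\zeta)\,\mathrm{in}(X)-4\cdot\tfrac\mu8\deg(X)=(1+\zeta)\,\mathrm{in}(X).\tag{9}$$
Remove $X$ and resume pushing.

Once all heights are at most $\mu$, every $X\subseteq C_A$ has $b(X)\le(1+\zeta)\mathrm{in}(X)+\mu\deg(X)$. By (7), this implies (8).

*The removed sets.* If broken edges and new ends were ignored, $b(X_i)-\mathrm{in}(X_i)$ would be the decrease in the weight of the cut $A\cup C_A$ caused by removing $X_i$. These decreases sum to at most zero, because $A\cup S_A$ is a minimum cut. Each broken edge adds at most four times its weight to the sum, and each new end adds at most 1. Hence $\sum_i(b(X_i)-\mathrm{in}(X_i))\le4u_R$, and (9) gives the stated bound.

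*Time.* We process events one at a time. Between events $b(v)\le3\deg(v)$ on the core, so heights are always $O(1)$ in absolute value.

The potential $\sum_v\deg(v)h(v)^2$ starts at $O(\deg(R))$. It grows by $O(1)$ when an edge ceases to be live or a new end arrives. It falls by at least $2\xi^2$ with each push, which bounds the number of pushes.

A rescan of $v$ follows a change of at least $\xi\deg(v)$ in the numerator of $h(v)$, and is charged to that change. Each search is charged to the set it removes. □

A vertex is *evicted* once it has been removed from some core. Two vertices of $R$ have the same *type* if they belong to the same sets $S_A$. The compressed graph $G'$ identifies the non-evicted vertices of each type in each region, and leaves all other vertices alone. An evicted vertex becomes a newly created vertex of $G'$.

An eviction may insert many edges into $G'$, but few of them touch existing vertices. We therefore measure changes in the following way. A *batch* deletes edges, creates vertices and inserts edges. Its *cost* is
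$$\#\{\text{deleted edges}\}+\#\{\text{inserted ends at previously existing vertices}\}+\lambda\cdot\#\{\text{inserted edges}\}.$$

**Lemma B.2.** *Let $G$ arise from $H$ by batches of total cost $a$, independent of the coins.*

1. *Before failed links are processed, $G'$ has $O(m/K)$ edges. It then changes by batches of expected total cost $O(a+\lambda m/K)$. In particular, $\mathbb E|E(G')|=O(m/K+a/\lambda)$.*
2. *For each fixed cut $S$ of $G$, some cut of $G'$ agrees with $S$ on all vertices that are not old and has expected size at most $(1+O(\zeta))|\partial_GS|$.*
3. *The expected total time is $O((m+a)K^{O(1)})$.*

*Proof.* Claim 3 follows from Lemmas A.2 and B.1, since each region needs at most $2^D$ minimum cuts and cores.

*Claim 1.* Initially, an edge of $G'$ is a wall or is cut by some $S_A$. The cut $A\cup S_A$ weighs no more than the spokes of its region. This gives $O(m/K+\lambda m)=O(m/K)$ edges.

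By Lemma A.2 and (F4), the sum $u=\sum_Ru_R$ has expectation $O(a+\lambda m/K)$. Passing on the input changes costs $O(a)$. This includes reattaching a new edge when one of its old endpoints is evicted.

An old edge is inserted or reattached at most twice, and only when an endpoint is evicted. By (7) and Lemma B.1, this affects $O(u/\lambda)$ edges. It remains to show that only $O(u)$ of them cost more than $\lambda$.

For an affected edge, let $X$ be the first removed set, over all cores, that contains one of its endpoints. There are three cases.

- The other endpoint is outside $X$. Then the edge, or its spoke if it is a wall, is counted in $b(X)+\mathrm{in}(X)$.
- Both endpoints are in $X$ and have different types. Then some $S_A$ cuts the edge. Comparing $S_A$ with $S_A\cup X$ shows, by minimality, that $S_A$ cuts at most $b(X)+\mathrm{in}(X)$ edges inside $X$.
- Both endpoints are in $X$ and have the same type. Then the edge was a dropped loop and now joins two newly created vertices, so it costs only $\lambda$.

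By Lemma B.1, the first two cases cover $O(u)$ edges.

*Claim 2.* Form a weighted graph $G^+$ from $G$ by adding all portals and unbroken spokes, and by moving each undiscarded wall end to its portal. Every wall is thereby replaced by a path of unit edges. So any cut of $G^+$ weighs at least as much as the cut it induces in $G$.

Extend $S$ by placing each portal on the side of the majority of its undiscarded members. Let $\Delta$ be the weight of the unbroken spokes that are cut. The extended cut has weight
$$F\le|\partial_GS|+2\Delta .$$
By (F4), $\Delta$ is at most an absolute constant times the weight of the surviving links that $S$ separates. The path of each such link still exists, and so it uses an old edge of $\partial_GS$. Lemma A.2 gives $\mathbb E\Delta=O(\zeta)|\partial_GS|$.

In each region, let $A=S\cap\Pi_R$. Move $C_A\setminus S$ into $S$, and move $C_{\Pi_R\setminus A}\cap S$ out of $S$. The cores involved are pairwise disjoint.

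For each moved set $X$, the edges counted in $\mathrm{in}(X)$ were cut and are now uncut, and these edge sets are disjoint for different $X$. Every newly cut edge at $X$ is paid for by $b(X)$; for a discarded wall end, the payment comes from its broken spoke. By (8), the weight of the cut grows by at most $4\zeta\sum_X\mathrm{in}(X)\le4\zeta F$.

A non-evicted vertex of $R$ now lies in $S$ exactly when it lies in $S_A$. The new cut therefore induces a cut of $G'$, of size at most $(1+4\zeta)F$. Only old vertices have moved. □

*Proof of Theorem 2.* Form a chain $G_0=G,G_1,\dots,G_L$, in which level $i$ applies Lemma B.2 to $G_i$ and produces $G_{i+1}$. The output is $G_L$.

To build level $i$, let $H$ be $G_i$ without its terminals and without the vertices that are then isolated. Insert the terminal edges as a first batch, of cost $O(|T|)$. Terminals are thus never old. Record the value
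$$\bar m=|E(G_i)|+|T|K/\lambda .$$
When a batch would bring the total cost of the later batches above $\lambda\bar m/K$, we instead rebuild this level and all subsequent ones on the updated graph, with fresh coins.

The input of level $i$ and its rebuilding times depend only on the coins of earlier levels. After conditioning on those coins, Lemma B.2 applies between any two builds, with $a=O(\lambda\bar m/K)$.

*Accuracy.* Apply claim 2 of Lemma B.2 to a minimum cut for $A$ in each $G_i$. This gives
$$\mathbb E\,\mathrm{mc}_{G_L}(A)\le(1+O(\zeta))^L\,\mathrm{mc}_G(A).$$

*Size.* Between builds, $|E(G_i)|+|T|K/\lambda$ stays at least $\bar m/2$. Claim 1 of Lemma B.2 then gives
$$\mathbb E|E(G_{i+1})|=O\big(\mathbb E|E(G_i)|/K+|T|/\lambda\big).$$
Since $K^L\ge N$ and $L$ is constant, $\mathbb E|E(G_L)|=O(|T|K^5)$.

*Time.* Let $M_i$ be the expected sum of $\bar m$ over all builds of level $i$. If a level triggers its own rebuild after receiving cost $a'>\lambda\bar m/K$, its new value of $\bar m$ is at most $2Ka'/\lambda$. Hence $M_0=O((U+|T|)K/\lambda)$.

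Level $i+1$ receives expected total cost $O(\lambda M_i/K)$, so the rebuilds it triggers contribute $O(M_i)$ to $M_{i+1}$. The builds forced by earlier levels contribute at most $M_i$, because $G_{i+1}$ has no more edges than $G_i$. Thus $M_{i+1}=O(M_i)$, and the expected total time is $O((N+U)K^{O(1)})$.

Finally, take $\gamma$ to be a small constant multiple of $\delta$, and then take $\zeta$ to be at most a small constant multiple of $\varepsilon/L$. □
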